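\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Wasserstein Rate of the\\
Higher Order Langevin Monte Carlo Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sabanis and Zhang proved that their tamed higher order Langevin algorithm
converges with rate $1+\beta/2$ in Wasserstein-2 distance when the potential is
strongly convex, with a possibly superlinear gradient and a locally
$\beta$-H\"older third derivative. A short proof of this theorem is given, under
the same assumptions and for the same range of step sizes. The leading part of
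the local error, which has mean zero, is moved from the end of each step to its
beginning. The cross term that earlier arguments have to estimate is then exactly
zero, and what remains is Taylor's formula and a pathwise differential
inequality. No It\^o--Taylor expansion, moment bound for the diffusion or
log-Sobolev inequality is needed.
\end{abstract}

\section{Introduction}

A standard way to sample from a probability measure $\pi$ on $\R^d$ with density
proportional to $e^{-U}$ is to discretise the Langevin SDE
\begin{equation}\label{sde}
dy_t=-\nabla U(y_t)\,dt+\sqrt2\,dw_t,
\end{equation}
where $w$ is a standard Brownian motion in $\R^d$. Explicit discretisations can be
unstable if $\nabla U$ grows superlinearly, and one remedy is to tame their
coefficients. Brosse, Durmus, Moulines and Sabanis \cite{tula} did this for the
Euler scheme. Sabanis and Zhang \cite{SZ} did it for the It\^o--Taylor scheme of
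order $1.5$.

The algorithm of \cite{SZ}, called HOLA, is the Markov chain
\begin{equation}\label{hola}
X_{n+1}=X_n+\gamma\mu_\gamma(X_n)+\sqrt{2\gamma}\,\sigma_\gamma(X_n)Z_{n+1},
\end{equation}
with step size $\gamma\in(0,1)$, independent standard Gaussian vectors $Z_n$, and
\[
\mu_\gamma=-\nabla U_\gamma+\frac\gamma2\Big((\nabla^2U\nabla U)_\gamma-\vec\Delta(\nabla U)_\gamma\Big),
\qquad
\sigma_\gamma=\Big(\mathbf I_d-\gamma\nabla^2U_\gamma+\frac{\gamma^2}{3}(\nabla^2U_\gamma)^2\Big)^{1/2}.
\]
At a point $x$, the tamed coefficients are
\begin{equation}\label{tamed}
\begin{aligned}
\nabla U_\gamma&=\frac{\nabla U}{(1+\gamma^{3/2}|\nabla U|^{3/2})^{2/3}},&
\nabla^2U_\gamma&=\frac{\nabla^2U}{1+\gamma|\nabla^2U|},\\
(\nabla^2U\nabla U)_\gamma&=\frac{\nabla^2U\,\nabla U}{1+\gamma|x||\nabla^2U||\nabla U|},\qquad&
\vec\Delta(\nabla U)_\gamma&=\frac{\vec\Delta(\nabla U)}{1+\gamma^{1/2}|x||\vec\Delta(\nabla U)|}.
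\end{aligned}
\end{equation}

The main theorem of \cite{SZ}, Theorem 1 there, says that this chain approximates
$\pi$ in Wasserstein-2 distance with an error of order $\gamma^{1+\beta/2}$. This
note gives a new proof of it. The companion results of \cite{SZ}, on total
variation and on explicit constants for the untamed scheme, are not treated here.

The proof rests on one observation. A step of \eqref{hola} from $x$ is the
endpoint of a path that starts at $x+\xi$, where $\E\xi=0$ and $\xi$ is of size
$\gamma^2$, and that solves \eqref{sde} up to a drift error of size
$\gamma^{1+\beta/2}$. The shift $\xi$ depends on the future of $w$. This does no
harm, because the noise is additive and strong convexity contracts solutions path
by path. One can therefore contract first and take expectations afterwards, and
the shift then costs only $\E|\xi|^2$, since
\begin{equation}\label{pyth}
\E|x+\xi-y|^2=|x-y|^2+\E|\xi|^2\qquad\text{for all }x,y\in\R^d .
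\end{equation}

Section \ref{main} states the theorem, Section \ref{related} compares the argument
with earlier ones, and Section \ref{proofs} contains the whole proof.

The following notation is used. The inner product is $x\cdot y$, and $|\cdot|$ is
the Euclidean norm of a vector or the spectral norm of a matrix. The vectors
$\nabla^3U(x)[u,u]$ and $\vec\Delta(\nabla U)(x)$ have $i$-th entries
$u\cdot\nabla^2(\partial_iU)(x)u$ and $\Delta(\partial_iU)(x)$. For a measure
$\nu$ and a Markov kernel $R$, put $\nu(f)=\int f\,d\nu$,
$Rf(x)=\int f(y)R(x,dy)$ and $\nu R=\int R(x,\cdot)\,\nu(dx)$. Finally,
$W_2^2(\nu,\nu')$ is the infimum of $\E|X-Y|^2$ over all couplings $(X,Y)$ of
$\nu$ and $\nu'$.

\section{Main result}\label{main}

Throughout, $U\in C^3(\R^d)$. The hypotheses are those of \cite{SZ}.
\begin{enumerate}[label=\textbf{H\arabic*}]
\item\label{h1} $|\nabla U(x)|\to\infty$ as $|x|\to\infty$, and
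$\displaystyle\liminf_{|x|\to\infty}\frac{x\cdot\nabla U(x)}{|x||\nabla U(x)|}>0$.
\item\label{h2} For some $L>0$, $\rho\ge2$ and $\beta\in(0,1]$, and for all $i$, $x$, $y$,
\[
|\nabla^2(\partial_iU)(x)-\nabla^2(\partial_iU)(y)|\le L(1+|x|+|y|)^{\rho-2}|x-y|^\beta .
\]
\item\label{h3} For some $m>0$ and all $x$, $y$,
\[
(x-y)\cdot(\nabla U(x)-\nabla U(y))\ge m|x-y|^2 .
\]
\end{enumerate}

\begin{remark}\label{poly}
Taking $y=0$ in \ref{h2} shows that the third derivatives of $U$ grow at most
polynomially. By integration, so do $\nabla^2U$ and $\nabla U$. Taylor's formula
for each $\partial_iU$, together with \ref{h2}, gives
\begin{equation}\label{taylor}
\Big|\nabla U(x+u)-\nabla U(x)-\nabla^2U(x)u-\tfrac12\nabla^3U(x)[u,u]\Big|
\le\sqrt d\,L(1+2|x|+|u|)^{\rho-2}|u|^{2+\beta}.
\end{equation}
\end{remark}

\begin{remark}\label{inv}
Only one fact about \eqref{sde} is quoted. If $U\in C^2$, $e^{-U}$ is integrable
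and $x\cdot\nabla U(x)$ is bounded below, then solutions do not explode and $\pi$
is invariant \cite[Theorem 2.1]{RT}. This applies under \ref{h3}, which gives
$x\cdot\nabla U(x)\ge x\cdot\nabla U(0)+m|x|^2$ and
$U(x)\ge U(0)+x\cdot\nabla U(0)+m|x|^2/2$. The last bound also shows that $\pi$
has a finite second moment.
\end{remark}

Let $R_\gamma$ be the kernel of \eqref{hola}. Thus $R_\gamma(x,\cdot)$ is the
Gaussian law with mean $x+\gamma\mu_\gamma(x)$ and covariance
$2\gamma\sigma_\gamma(x)^2$. For $c>0$, put
$V_c(x)=\exp\big(c(1+|x|^2)^{1/2}\big)$.

\begin{theorem}[Sabanis and Zhang {\cite[Theorem 1]{SZ}}]\label{thm}
Let \ref{h1}--\ref{h3} hold and fix $c>0$. One can find $C>0$ and
$\lambda\in(0,1)$ such that, for every $x\in\R^d$, $\gamma\in(0,1)$ and $n\ge0$,
\begin{equation}\label{w1}
W_2^2(\delta_xR_\gamma^n,\pi)\le C\big(\lambda^{n\gamma}V_c(x)+\gamma^{2+\beta}\big).
\end{equation}
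Moreover, $R_\gamma$ has a unique invariant probability measure $\pi_\gamma$, and
\begin{equation}\label{w2}
W_2^2(\pi_\gamma,\pi)\le C\gamma^{2+\beta}.
\end{equation}
\end{theorem}

\begin{remark}
In \cite{SZ} the theorem is stated for one particular value of $c$, which the
statement above includes. In what follows, $C$ and $q$ denote constants that may
change from line to line and depend only on $U$, $d$ and $c$.
\end{remark}

\section{Related work and discussion}\label{related}

\textbf{The original proof.} In \cite{SZ}, the diffusion is compared with an
adapted interpolation of the chain, and the drift error is expanded by It\^o's
formula. One stochastic integral in the expansion is too large for Young's
inequality, and it is correlated with the current error. The resulting cross term,
called $J_1$ there, requires further expansions along both processes
\cite[Lemmas 3--6]{SZ}, and with them moment bounds for both. Lemmas \ref{path}
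and \ref{step} below replace Lemmas 1--6 and Proposition 1 of \cite{SZ}, as well
as the computation that combines them.

\smallskip\noindent
\textbf{Mean-square analysis.} The other established route to rates of this kind
is Milstein's method \cite{MT}. It was extended to superlinear coefficients in
\cite{TZ} and to contractive samplers in \cite{LWME,LZT}. A compact statement is
\cite[Theorem 1.1]{AC}, and the version closest to the present setting is that of
Wu and Wang \cite[Theorem 2.5]{WW}. Let $\Phi$ be the random solution map of
\eqref{sde} over one step. The method writes a step from $x$ as $\Phi(x)+\delta$,
and bounds both the mean and the mean square of $\delta$. The cross term
$\E[(\Phi(x)-\Phi(y))\cdot\delta]$ need not vanish even if $\delta$ is centred, so
one also has to estimate $\Phi(x)-\Phi(y)-(x-y)$. For a superlinear drift, these
estimates rely on higher moments of the diffusion; see
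\cite[Theorems 2.3 and 2.4]{WW}. Here a step is instead written, up to a small
residual, as $\Phi(x+\xi)$. The cross term vanishes by \eqref{pyth}, and the exact
solution is never expanded. Only its contractivity and the invariance of $\pi$ are
used. This depends on the noise being additive and on \ref{h3}. For order $1.5$
schemes without convexity, see \cite{NZ,YW}.

\smallskip\noindent
\textbf{Shifts and correctors.} Bounding the error of an approximate solution by
its defect is classical for ODEs \cite[Section I.10]{HNW}. Taylor's formula is used
in place of It\^o's for a tamed scheme in \cite{WG}. The shift also has relatives.
Centred residuals are measured through their partial sums in the stochastic Spijker
norm \cite{BK}. Pedrotti and Whalley \cite{PW} add to the error of the unadjusted
Langevin algorithm a corrector that solves a Poisson equation, and then use the
contractivity of the Euler map. The shifted ODE method \cite{FLO} defines a scheme
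by displacing the start of each step by a Brownian functional, and non-adapted
interpolations of midpoint schemes are analysed in \cite{Z}. The new ingredient
here is the term $\int_t^\gamma Q_s\,ds$ in \eqref{z}, together with its use
through \eqref{pyth}. Without that term, \eqref{z} is the interpolation of
\cite{SZ}.

\smallskip\noindent
\textbf{Moment bounds.} The use of an exponential Lyapunov function under
\ref{h1} comes from \cite{tula} and \cite[Proposition 2]{SZ}, where the drift
inequality is derived from the Gaussian log-Sobolev inequality. An arbitrarily
small exponent is enough for Theorem \ref{thm}, and for a small exponent a second
order Taylor expansion suffices.

\section{Local Lipschitz case}\label{proofs}

\subsection{Moment bounds}

Geometric series will be summed by means of the bound
\begin{equation}\label{geom}
\frac1{1-e^{-\alpha\gamma}}=\sum_{j\ge0}e^{-\alpha j\gamma}
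\le1+\frac1{\alpha\gamma}\le\frac{1+1/\alpha}{\gamma},
\qquad\alpha>0,\ \gamma\in(0,1).
\end{equation}

\begin{prop}\label{moments}
Let \ref{h1} hold and fix $c>0$. There are $a\in(0,c]$ and $\varepsilon,B>0$ such
that $V(x)=\cosh(a|x|)$ satisfies
\begin{equation}\label{mom}
R_\gamma^nV\le e^{-\varepsilon n\gamma}V+B
\qquad\text{for all }\gamma\in(0,1),\ n\ge0 .
\end{equation}
Moreover, $R_\gamma$ has a unique invariant probability measure $\pi_\gamma$, and
$\pi_\gamma(V)\le B$.
\end{prop}

\begin{proof}
Let $a\in(0,1]$. The function $V$ is smooth, with
$\nabla V(x)=a\tanh(a|x|)V(x)\,x/|x|$. Its Hessian has radial eigenvalue
$a^2\cosh(a|x|)$ and tangential eigenvalue $a\sinh(a|x|)/|x|$, so
$|\nabla^2V|\le a^2V$. Also $V(x+u)\le e^{|u|}V(x)$. Hence Taylor's formula, for
the increment $D=\gamma\mu_\gamma(x)+\sqrt{2\gamma}\,\sigma_\gamma(x)Z_1$, gives
\begin{equation}\label{lyap}
R_\gamma V(x)\le V(x)+\gamma\nabla V(x)\cdot\mu_\gamma(x)
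+\tfrac12a^2V(x)\,\E\big[|D|^2e^{|D|}\big].
\end{equation}
Since $\gamma|\nabla^2U_\gamma|\le1$, one has $|\sigma_\gamma|^2\le7/3$, and so
$|D|\le\gamma|\mu_\gamma(x)|+3\sqrt\gamma\,|Z_1|$.

By \ref{h1}, there are $\kappa\in(0,1]$ and $M_0\ge4/\kappa$ such that
$|\nabla U(x)|\ge1$ and $x\cdot\nabla U(x)\ge\kappa|x||\nabla U(x)|$ whenever
$|x|\ge M_0$. Take such an $x$ and put $s=|\nabla U_\gamma(x)|$. From
\eqref{tamed} and the inequalities $t\le(1+t^{3/2})^{2/3}\le1+t$ for $t\ge0$,
\[
\frac12\le s\le\frac1\gamma,\qquad
|\mu_\gamma(x)+\nabla U_\gamma(x)|\le\frac1{|x|}\le\frac{\kappa s}2 .
\]
As $\nabla U_\gamma(x)$ is a positive multiple of $\nabla U(x)$, it follows that
\[
x\cdot\mu_\gamma(x)\le-\tfrac12\kappa s|x|,\qquad
|D|\le2\gamma s+3\sqrt\gamma\,|Z_1|\le5\sqrt{\gamma s}\,(1+|Z_1|).
\]
Because $\gamma s\le1$, the expectation in \eqref{lyap} is at most $K\gamma s$,
where $K\ge1$ depends only on $d$. Choose $a=\min\{c,\kappa/(4K)\}$,
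$\varepsilon=a\kappa/16$ and $M=\max\{M_0,1/a\}$. For $|x|\ge M$ one has
$\tanh(a|x|)\ge1/2$, and \eqref{lyap} yields
\[
\frac{R_\gamma V(x)}{V(x)}\le1-\frac{a\kappa\gamma s}4+\frac{a^2K\gamma s}2
\le1-\frac{a\kappa\gamma s}8\le e^{-\varepsilon\gamma}.
\]
On the ball $|x|\le M$, the functions $V$, $\nabla V$ and $\mu_\gamma$ are bounded
uniformly in $\gamma$. There \eqref{lyap} gives $R_\gamma V\le V+C\gamma$, and
$V\le e^{-\varepsilon\gamma}V+C\gamma$. Thus
$R_\gamma V\le e^{-\varepsilon\gamma}V+C\gamma$ on all of $\R^d$, and \eqref{mom}
follows by iteration and \eqref{geom}.

The last assertion is standard. The Gaussian law $R_\gamma(x,\cdot)$ depends
continuously on $x$, and it has a positive density because $1-t+t^2/3\ge1/4$ for
all real $t$. By \eqref{mom}, the averages $\frac1n\sum_{k<n}\delta_0R_\gamma^k$
are tight. Any weak limit point $\pi_\gamma$ is invariant (the Krylov--Bogolyubov
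argument) and satisfies $\pi_\gamma(V)\le B$. If there were two invariant
probability measures, the positive and negative parts of their difference would be
nonzero and invariant. Both would then have positive densities, although they are
mutually singular.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

Fix $x\in\R^d$ and $\gamma\in(0,1)$. Write $g=\nabla U(x)$, $H=\nabla^2U(x)$,
$T=\nabla^3U(x)$ and $\ell=\vec\Delta(\nabla U)(x)$, and let $g_\gamma$,
$H_\gamma$, $(Hg)_\gamma$, $\ell_\gamma$ be the tamed coefficients \eqref{tamed}
at $x$. For $t\in[0,\gamma]$, put
\[
F_t=g_\gamma+\sqrt2H_\gamma w_t-t(Hg)_\gamma+t\ell_\gamma,\qquad
Q_t=T[w_t,w_t]-t\ell,
\]
and define the path
\begin{equation}\label{z}
z_t=x-\int_0^tF_s\,ds+\sqrt2\,w_t+\int_t^\gamma Q_s\,ds .
\end{equation}
With $\xi=\int_0^\gamma Q_s\,ds$ and $r_t=\nabla U(z_t)-F_t-Q_t$, this reads
\begin{equation}\label{perturbed}
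z_t=x+\xi+\int_0^t\big(r_s-\nabla U(z_s)\big)\,ds+\sqrt2\,w_t .
\end{equation}
All these integrals are ordinary integrals of continuous paths.

\begin{lemma}\label{path}
Let \ref{h2} hold. Then $z_\gamma$ has law $R_\gamma(x,\cdot)$, $\E\xi=0$, and
\[
\E|\xi|^2\le C\gamma^4(1+|x|)^q,\qquad
\sup_{t\le\gamma}\E|r_t|^2\le C\gamma^{2+\beta}(1+|x|)^q .
\]
\end{lemma}

\begin{proof}
By \eqref{z},
\[
z_\gamma=x+\gamma\mu_\gamma(x)+\sqrt2\Big(w_\gamma-H_\gamma\int_0^\gamma w_s\,ds\Big).
\]
In each coordinate, $w_\gamma$ and $\int_0^\gamma w_s\,ds$ have variances $\gamma$
and $\gamma^3/3$ and covariance $\gamma^2/2$. The last term is therefore a centred
Gaussian vector with covariance
$2(\gamma\mathbf I_d-\gamma^2H_\gamma+\gamma^3H_\gamma^2/3)=2\gamma\sigma_\gamma(x)^2$,
as required. Also $\E\,T[w_t,w_t]=t\ell$, so $\E\xi=0$.

For the two bounds, let $N=1+|x|+\gamma^{-1/2}\sup_{t\le\gamma}|w_t|$. Write
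$A_t=O(\gamma^\alpha)$ if $|A_t|\le CN^q\gamma^\alpha$ for all $t\in[0,\gamma]$ and
every Brownian path. By Brownian scaling, this implies
$\E|A_t|^2\le C(1+|x|)^{2q}\gamma^{2\alpha}$. So it suffices to show that
$\xi=O(\gamma^2)$ and $r_t=O(\gamma^{1+\beta/2})$.

By Remark \ref{poly}, $g$, $H$, $T$ and $\ell$ are $O(1)$, while
$w_t=O(\gamma^{1/2})$. Hence $Q_t=O(\gamma)$ and $\xi=O(\gamma^2)$. Since
$0\le1-(1+v)^{-\theta}\le v$ for $v\ge0$ and $\theta\in(0,1]$, the definitions
\eqref{tamed} give
\[
g_\gamma-g=O(\gamma^{3/2}),\quad H_\gamma-H=O(\gamma),\quad
(Hg)_\gamma-Hg=O(\gamma),\quad \ell_\gamma-\ell=O(\gamma^{1/2}).
\]
Consequently
\begin{equation}\label{FQ}
F_t+Q_t=g+H(\sqrt2\,w_t-tg)+T[w_t,w_t]+O(\gamma^{3/2}).
\end{equation}
In particular $F_t=g+O(\gamma^{1/2})$, so \eqref{z} gives
\[
z_t-x=\sqrt2\,w_t-tg+O(\gamma^{3/2})=\sqrt2\,w_t+O(\gamma)=O(\gamma^{1/2}).
\]
Apply \eqref{taylor} with $u=z_t-x$. Using these three expressions in the linear
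term, the quadratic term and the remainder respectively, one gets
\[
\nabla U(z_t)=g+H(\sqrt2\,w_t-tg)+T[w_t,w_t]+O(\gamma^{3/2})+O(\gamma^{1+\beta/2}).
\]
Subtracting \eqref{FQ} leaves $r_t=O(\gamma^{1+\beta/2})$, because $\beta\le1$.
\end{proof}

\begin{lemma}\label{step}
Let \ref{h2} and \ref{h3} hold. For every probability measure $\nu$ on $\R^d$ and
every $\gamma\in(0,1)$,
\[
W_2^2(\nu R_\gamma,\pi)\le e^{-m\gamma}W_2^2(\nu,\pi)
+C\gamma^{3+\beta}\int(1+|x|)^q\,\nu(dx).
\]
\end{lemma}

\begin{proof}
Fix $x,y\in\R^d$. Let $z$ be the path \eqref{z}, and let $y_t$ solve \eqref{sde}
with $y_0=y$ and the same Brownian motion. By \eqref{perturbed}, the noise cancels
in $e_t=z_t-y_t$, so the paths of $e$ are continuously differentiable. By \ref{h3}
and Young's inequality,
\[
\frac d{dt}|e_t|^2=-2e_t\cdot\big(\nabla U(z_t)-\nabla U(y_t)\big)+2e_t\cdot r_t
\le-m|e_t|^2+\frac1m|r_t|^2 .
\]
Therefore, path by path,
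\[
|z_\gamma-y_\gamma|^2\le e^{-m\gamma}|x+\xi-y|^2+\frac1m\int_0^\gamma|r_t|^2\,dt .
\]
Take expectations and use \eqref{pyth}, Lemma \ref{path} and
$\gamma^4\le\gamma^{3+\beta}$. This gives
\[
\E|z_\gamma-y_\gamma|^2\le e^{-m\gamma}|x-y|^2+C\gamma^{3+\beta}(1+|x|)^q .
\]
Now draw $(x,y)$, independently of $w$, from any coupling of $\nu$ and $\pi$. Then
$z_\gamma$ has law $\nu R_\gamma$ by Lemma \ref{path}, and $y_\gamma$ has law $\pi$
by Remark \ref{inv}. Integrate the last inequality and take the infimum over
couplings.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm}.}
Take $V$, $\varepsilon$, $B$ and $\pi_\gamma$ from Proposition \ref{moments}, and
put $\eta=\min\{\varepsilon,m/2\}$. Since $V$ grows exponentially, the integral in
Lemma \ref{step} is at most $C\nu(V)$. Since $\pi$ has a finite second moment,
also $W_2^2(\nu,\pi)\le C\nu(V)$ for every probability measure $\nu$. Iterating
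Lemma \ref{step} and using \eqref{mom} and \eqref{geom}, one finds
\begin{align*}
W_2^2(\delta_xR_\gamma^n,\pi)
&\le Ce^{-mn\gamma}V(x)+C\gamma^{3+\beta}\sum_{j=0}^{n-1}e^{-mj\gamma}
 \big(e^{-\eta(n-1-j)\gamma}V(x)+B\big)\\
&\le Ce^{-mn\gamma}V(x)+C\gamma^{3+\beta}\big(e^{-\eta(n-1)\gamma}V(x)+B\big)
 \sum_{j\ge0}e^{-mj\gamma/2}\\
&\le C\big(e^{-\eta n\gamma}V(x)+\gamma^{2+\beta}\big).
\end{align*}
As $a\le c$, one has $V\le V_c$, and \eqref{w1} follows with $\lambda=e^{-\eta}$.
Finally, $W_2^2(\pi_\gamma,\pi)\le CB<\infty$, so Lemma \ref{step} with
$\nu=\pi_\gamma$ gives
\[
(1-e^{-m\gamma})\,W_2^2(\pi_\gamma,\pi)\le CB\gamma^{3+\beta}.
\]
By \eqref{geom}, this proves \eqref{w2}. \qed

\end{document}
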